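# Bounds on Maximum Pointwise and Exponential Redundancy for Mixed-Radix Prefix Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baer's tight bounds show that the minimum maximum pointwise redundancy of a binary prefix code can be nearly one bit, however small the largest probability $\delta$ is. This paper asks how much can be gained if each node of the code tree may have any radix $m$, at a cost of $\log_2 m$ bits. As $\delta\to0$, the worst case is then at most $\delta^{7/10-o(1)}$ and at least $\delta\exp\big((1-o(1))\sqrt{\ln(1/\delta)\ln\ln(1/\delta)}\big)$. For each fixed $d\ge0$, by contrast, the worst-case $d$th exponential redundancy has order exactly $\delta$, and we find its leading constant for $0\le d\le1$. In particular, the worst-case average redundancy is $(1+o(1))\delta$.

## I. Introduction

A source emits symbols $1,\dots,n$ with probabilities $p(1)\ge\dots\ge p(n)>0$. A *mixed-radix prefix code* assigns the symbols to distinct leaves of a finite rooted tree. A node with $m$ children has *radix* $m$, and choosing one child costs $\lg m$ bits, where $\lg=\log_2$. The radices are unrestricted and may depend on $p$. Nodes of radix one cost nothing and can be contracted.

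Let $P(v)$ be the product of the radices strictly above node $v$. Symbol $i$ then has length $l(i)=\lg P(i)$, and the Kraft inequality $\sum_i1/P(i)\le1$ holds. With a fixed finite set of radices, these are the tree-decodable multi-channel codes of Yin et al. [1].

Three objectives concern us. They are average redundancy, $d$th exponential redundancy for $0<d<\infty$, and the maximum pointwise redundancy of Drmota and Szpankowski [2]:

$$R^0=\sum_ip(i)\lg\big(p(i)P(i)\big),\qquad R^d=\frac1d\lg\sum_ip(i)^{1+d}P(i)^d,\qquad R^*=\max_i\lg\big(p(i)P(i)\big).$$

The quantity $R^d$ is nondecreasing in $d$, with limits $R^0$ and $R^*$. We study the worst cases

$$\rho^d(\delta)=\sup_{p:\,p(1)=\delta}\ \inf_{\text{codes}}R^d,\qquad \rho^*(\delta)=\sup_{p:\,p(1)=\delta}\ \inf_{\text{codes}}R^*.$$

For binary codes, Baer [3] found the tight bounds on optimal $R^*$ given $p(1)$ and used them to bound $R^d$; refinements appear in [4]. He observed that his upper bound tends to $1$ as $p(1)\to0$. Gallager's bound for average redundancy, $p(1)+0.086$ [5], is much smaller, but its constant cannot be removed for binary codes [6].

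With free radices, all of these redundancies vanish as $p(1)\to0$. This is known from scheduling theory, where the same trees define perfectly periodic schedules with periods $P(i)$, and the usual measures of quality are $2^{R^*}$ and $2^{R^1}$. Bar-Noy, Brakerski, Nisgav, and Patt-Shamir [7], [8] obtained errors of order $\delta^{1/3}$. The rounding and grouping construction of Gąsieniec et al. [9] gives order $\delta^{1/2}$, the best published rate we know for any of the three objectives. Fetik [10] reaches $O(\delta\log^3(2/\delta))$ for the maximum measure, but with schedules that need not come from trees.

We prove that, as $\delta\to0$,

$$\delta\, e^{(1-o(1))\sqrt{\ln(1/\delta)\ln\ln(1/\delta)}}\le\rho^*(\delta)\le\delta^{7/10-o(1)},$$

whereas $\rho^d(\delta)=\Theta(\delta)$ for each fixed finite $d\ge0$. For $0\le d\le1$ we also determine the leading constant. The two bounds on $\rho^*$ do not meet.

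The constructions start from a generalized Huffman algorithm. Write $\alpha=1+d$. Two items of weights $a\le b$ become the children of a binary node of weight

$$f(a,b)=\big(2^d(a^\alpha+b^\alpha)\big)^{1/\alpha}\ \text{ for }R^d,\qquad f(a,b)=2b\ \text{ for }R^*.\tag{1}$$

The first rule is Parker's [11]. The second, which derives from Golumbic [12], is the one used in [3]. We stop merging early and finish the tree with large radices, found by locating products of three integers in short intervals. For this we use the standard moment method and three published estimates. Below, $e(x)=e^{2\pi ix}$, and $A\ll B$ means $A=O(B)$.

**(A)** If real numbers $\lambda_j$ differ pairwise by at least $\gamma>0$, then for any interval $I$, $\int_I|\sum_jc_je(\lambda_jx)|^2dx\ll(|I|+1/\gamma)\sum_j|c_j|^2$ [13].

**(B)** The number of integer quadruples in $(M,2M]^4$ with $|m_1^{-1}+m_2^{-1}-m_3^{-1}-m_4^{-1}|\le\Delta/M$ is $O_\epsilon(M^{2+\epsilon}+\Delta M^{4+\epsilon})$ [14, Theorem 2].

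**(C)** For $T\ge1$, $\int_{-T}^T|\zeta(\frac12+iy)|^6dy\ll_\epsilon T^{5/4+\epsilon}$. This follows by Hölder's inequality from the classical fourth-moment bound $T^{1+\epsilon}$ and Heath-Brown's twelfth-moment bound $T^{2+\epsilon}$ [15].

The next section develops the construction in three lemmas, applies it to maximum pointwise redundancy, and then turns to finite $d$.

## II. Bounds on the Mixed-Radix Redundancy Problems

We first reduce to weights of comparable size, using a telescoping argument that goes back to Gallager [5].

**Lemma 1.** *Let $p(1)=\delta<1$. Starting from weights $p(i)$, merge the two lightest items by (1) as long as the resulting weight is at most $\delta$. Let $a\le b$ be the two lightest weights that remain. Then:*

1. *The differences between the weights of the merged pairs sum to at most $a$.*
2. *The remaining weights sum to a number in $[1,1+\delta]$.*
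3. *We have $f(a,b)>\delta$, and all remaining weights except possibly $a$ lie in $(\delta/2,\delta]$.*

*Proof:* For $a'\le b'$ we have $a'+b'\le f(a',b')\le2b'$. The successive merged pairs therefore satisfy $a_1\le b_1\le a_2\le b_2\le\dots\le a$, which gives the first property. Each merge raises the total weight by an amount in $[0,b_k-a_k]$, which gives the second. In particular, at least two items remain. The stopping rule gives $2b\ge f(a,b)>\delta$. ∎

The next lemma supplies the radices.

**Lemma 2.** *There is a constant $c>0$ with the following property. Let $Y$ be large, and let*

$$T=Y^{7/3},\quad Y\le Z\le T,\quad J=\min(Y,T/Z),\quad YJZ\le X\le2YJZ,\quad t=X/T.$$

*Call an interval* poor *if it contains $r_1r_2r_3$ for fewer than $ct$ integer triples with $r_1\in[Y,2Y]$ and $r_2\in[J,2J]$. For every $\epsilon>0$, a family of disjoint poor intervals of length $t$ in $[X/2,2X]$ has $O_\epsilon(Y^{1+\epsilon}T/Z)$ members.*

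*Proof:* Let the family have $E$ members. Fix a nonzero smooth function $\psi$ with values in $[0,1]$, supported in $(0,1/8)$. The small exponent $\epsilon$ may change from line to line.

*Case $J=T/Z$.* Here $Y\le t\le2Y$. Put $D=YJ$; we must show $E\ll Y^\epsilon D$. Let $c_m$ count the admissible pairs with $r_1r_2=m$. It is supported on $[D,4D]$, and $c_m\ll Y^\epsilon$ by the divisor bound. Poisson summation gives

$$\sum_mc_m\sum_{r_3}\psi\Big(\frac{mr_3-x}t\Big)=\sum_mc_m\frac tm\sum_{j\in\mathbb Z}\hat\psi\Big(\frac{jt}m\Big)e\Big(-\frac{jx}m\Big).$$

The terms with $j=0$ sum to $\gg t$, and those with $|j|>JY^\epsilon$ are negligible. Let $S(x)$ be the sum of the other terms, whose coefficients are $O(Y^\epsilon/J)$. On the left half of a poor interval the left side is less than $ct$, so $|S(x)|\gg t$ there if $c$ is small. Hence

$$E\,Y^{q+1}\ll\int_0^{2X}|S(x)|^qdx\qquad(q=2,4).\tag{2}$$

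Distinct frequencies $j/m$ differ by at least $1/(16D^2)$. By the divisor bound, $jm'=j'm$ has $O(Y^\epsilon JD)$ solutions in our ranges. Thus (A) bounds the second moment by $O(Y^\epsilon(X+D^2)D/J)$, and (2) gives

$$E\ll Y^\epsilon(Y^{4/3}+J^2).$$

This suffices when $J\ge Y^{1/3}$.

For the fourth moment, fix $j\ne0$, split the range of $m$ into dyadic intervals, and majorize the indicator of $[0,2X]$ by a Fejér kernel. Estimate (B), with $\Delta$ of order $D/(|j|X)$, shows that whenever $|\gamma_m|\le1$,

$$\int_0^{2X}\Big|\sum_{D\le m\le4D}\gamma_me(-jx/m)\Big|^4dx\ll Y^\epsilon\big(XD^2+D^5/|j|\big).$$

Minkowski's inequality in $j$ gives $\int_0^{2X}|S|^4\ll Y^\epsilon(XD^2+D^5/J)$. By (2),

$$E\ll Y^\epsilon(Y^{1/3}J^2+J^4).$$

This suffices when $J\le Y^{1/3}$.

*Case $J=Y<T/Z$.* Here $Z<Y^{4/3}$. Fix smooth functions $v_1,v_2,v_3$ with values in $[0,1]$ and compact support in $(0,\infty)$. Take $v_1=v_2$ nonzero and supported in $[1,2]$, and take $v_3=1$ on $[1/8,4]$. With $(Y_1,Y_2,Y_3)=(Y,Y,Z)$, put

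$$F(u)=\sum_{r_1,r_2,r_3}\psi\big(T(\ln(r_1r_2r_3)-u)\big)\prod_{k=1}^3v_k(r_k/Y_k).$$

Define $F_0$ in the same way with integrals in place of sums. If $e^u$ lies in the left half of a poor interval, then $F(u)<ct$ and $F_0(u)\gg t$. For small $c$, therefore,

$$E\,t^2/T\ll\int|F-F_0|^2du.\tag{3}$$

Let $A_k(y)=\sum_rv_k(r/Y_k)r^{-iy}$, and let $B_k(y)$ be the corresponding integral. Integration by parts gives $B_k(y)\ll Y_k(1+|y|)^{-10}$. Write $A_k$ by Mellin inversion and move the contour to real part $1/2$. The pole of $\zeta$ contributes $B_k$, so

$$A_k(y)-B_k(y)\ll Y_k^{1/2}G(y),\qquad G(y)=\int\frac{|\zeta(\frac12+i(y+z))|}{(1+|z|)^{10}}dz\ll1+|y|.$$

Expanding the product and using $Z\ge Y$ yields

$$A_1A_2A_3-B_1B_2B_3\ll XY^{-1/2}(1+|y|)^{-8}+X^{1/2}G(y)^3.$$

The Fourier transform of $F-F_0$ is this difference times a factor $O(T^{-1}(1+|y|/T)^{-10})$. By Hölder's inequality and (C), $\int_{-U}^UG^6\ll U^{5/4+\epsilon}$ for $U\ge1$. Plancherel's theorem and (3) now give

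$$E\ll T/Y+T^{9/4+\epsilon}/X\ll Y^{1+\epsilon}T/Z,$$

since $T^{5/4}=Y^{35/12}$ and $X\ge Y^2Z$. ∎

A *block* is a tree with an item at every leaf and a *size* at its root, which must be an integer power of two. Each node divides its size equally among its children. By the binary Kraft inequality, blocks of total size at most $1$ can be joined by binary nodes into one tree, in which a leaf of size $s$ has $P=1/s$.

**Lemma 3.** *Fix $\theta\in(1/2,7/10)$, and let $K$ be sufficiently large in terms of $\theta$. Given $N$ weights $w_i\in[w/2,w]$, all but fewer than $K$ of them can be arranged in blocks of size at least $K^\theta w/2$ whose leaf sizes satisfy $s_i\ge w_i$ and*

$$\sum(s_i-w_i)\ll_\theta wN^{1-\theta},\qquad\sum(s_i-w_i)^2/w_i\ll_\theta wK^{1-2\theta}.\tag{4}$$

*Proof:* We show that any $N\ge K$ such weights contain one block, of size at least $N^\theta w/2$, with

$$w_i\le s_i\le(1+4N^{-\theta})w_i.\tag{5}$$

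This is enough. Remove such blocks until fewer than $K$ items remain, numbering the items downward from $N$ as they are removed. Item $j$ has relative error at most $4\max(j,K)^{-\theta}$, and summing gives (4).

Put $T=N^\theta$ and $Y=T^{3/7}$, so that $TY=N^{1-2\beta}$ for a fixed $\beta>0$. The reciprocals $1/w_i$ lie in $[1/w,2/w]$. Starting at $1/w$, cover this range by at most $2T$ consecutive half-open cells of length $1/(wT)$, and let $L=1+\ln(2T)$.

For some $k$, there are $k$ cells each holding at least $\mu=N/(kL)$ items. Otherwise, summing the occupancies in decreasing order would give fewer than $N$ items. Set

$$Z=\mu N^{-\beta}=\frac{TYN^\beta}{kL}\ge Y.\tag{6}$$

Suppose first that $Z>T$. Choose a power of two $s$ with $s/w\in[T,2T)$. Let $y$ be the left endpoint of one of the $k$ cells, and let $m=\lfloor sy\rfloor$. Then $T-1\le m\le4T\le\mu$, and the cell's items satisfy $m\le s/w_i\le m+3$. A root of size $s$ with $m$ of these items as children satisfies (5).

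Now suppose $Z\le T$. Take $J$ as in Lemma 2, and choose a power of two $s$ with $X=s/w\in[YJZ,2YJZ)$. Note that $X\ge T$. Multiplication by $s$ gives the cells length $t$. Associate with each of the $k$ scaled cells the interval of length $t$ immediately to its left.

By Lemma 2 and (6), only $O(Y^\epsilon kLN^{-\beta})$ of these intervals are poor. For small $\epsilon$ this is less than $k/2$, so the intervals contain the products of at least $ckt/2$ triples. Some value of $r_1$ thus occurs in at least

$$\frac{ckt}{4Y}\ge\frac{cYJN^\beta}{4L}\ge8YJ$$

triples. Keep only these.

For each triple, form a node whose children are $r_3\le4Z$ items from the associated cell. These sets of items can be chosen disjoint. Indeed, $t\le2Y$, so each interval contains at most three multiples of $r_1$. By the divisor bound it accounts for $N^{o(1)}$ triples, while its cell holds at least $ZN^\beta$ items.

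For each value of $r_2$, gather the corresponding nodes into as many bundles of $r_2$ siblings as possible. At most $4J^2\le4YJ$ nodes are left over, so there are at least $2Y\ge r_1$ bundles. Put $r_1$ bundles under a root of size $s$. Each leaf has size $s/(r_1r_2r_3)$, where

$$X-t\le r_1r_2r_3\le s/w_i\le r_1r_2r_3+2t.$$

This gives (5). ∎

These lemmas yield the upper half of the first theorem.

**Theorem 1.** *For mixed-radix prefix codes with unrestricted radices, as $\delta\to0$,*

$$\delta\exp\Big((1-o(1))\sqrt{\ln(1/\delta)\ln\ln(1/\delta)}\Big)\le\rho^*(\delta)\le\delta^{7/10-o(1)}.$$

*Proof:*

*Upper bound:* Fix $\theta\in(1/2,7/10)$ and a constant $K$ allowed by Lemma 3. Apply Lemma 1 with $f(a,b)=2b$, leaving $O(1/\delta)$ items. A symbol $i$ at depth $h$ within an item of weight $w$ satisfies $2^hp(i)\le w$.

Divide all weights by a number $\lambda$, and apply Lemma 3 to all items but the lightest. Give each unplaced item a one-leaf block whose size is between its weight and twice its weight. By (4), the block sizes sum to at most $(1+C\delta^\theta)/\lambda$, where $C$ does not depend on $\lambda$ or $p$. For $\lambda=1+C\delta^\theta$ the blocks fit in one tree, and $p(i)P(i)\le\lambda$ for every $i$. Hence $R^*\ll\delta^\theta$.

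*Lower bound:* Let $N=\lceil1/\delta\rceil$. Take a source containing the probabilities

$$\delta,\ \frac1N,\ \frac1{N+1},\ \dots,\ \frac1{2N-1},$$

with the remaining mass split into parts no larger than $\delta$. Suppose a code has $R^*=\lg(1+\eta)$ with $\eta\le1$.

The numbers $1/P(i)-p(i)/(1+\eta)$ are nonnegative and sum to at most $\eta$. For at least $N/2$ of the listed probabilities $1/j$, this number is at most $2\eta/N$. For those symbols, $P\le4N$ and $0\le(1+\eta)j-P\le32\eta N$. The leaves therefore take at least

$$\frac{N}{2(32\eta N+1)}\tag{7}$$

distinct values $P\le x$, where $x=4N$.

The leaves of a tree define disjoint arithmetic progressions with moduli $P$. Bounding the number of distinct values is thus a special case of the Erdős–Stein problem [16]–[18], which has recently been reported solved (see [19]). We give a short direct argument for trees.

Replace each composite radix by successive prime radices, and choose one leaf for each value $P\le x$ that occurs. Let $\omega(m)$ count the distinct prime factors of $m$, and let $h=O(\ln\ln x)$ be the sum of the reciprocals of the prime powers up to $x$. Then

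$$\sum_{m\le x,\ \omega(m)=r}\frac1m\le\frac{h^r}{r!}.$$

Fix $\gamma\in(0,1)$ and put $y=\exp(\gamma\sqrt{\ln x\ln\ln x})$. For a chosen leaf below a node $v$ of radix $q$, write $P=P(v)qm$. Call the leaf *exceptional* if, for some such $v$, we have $q>yh^r/r!$ with $r=\omega(m)$.

The chosen leaves below $v$ have distinct values of $m$. Those made exceptional by a given $v$ and $r$ therefore have $\sum1/P\le1/(yP(v))$. There are at most $1+\lg x$ relevant values of $r$ and at most $1+\lg x$ relevant depths, and $\sum1/P(v)\le1$ at each depth. So there are at most $x(1+\lg x)^2/y$ exceptional leaves.

From any other chosen leaf, walk up to the root. The $(r+1)$st new prime encountered is at most $yh^r/r!$. The product $Q$ of the distinct primes dividing $P$ thus satisfies

$$\ln Q\le\sum_{r\ge0}\max\big(0,\ln(yh^r/r!)\big).$$

Each term is at most $\ln y+h$, so those with $r\le\sqrt{\ln x}/\ln\ln x$ total $o(\ln x)$. For larger $r$, the inequality $r!\ge(r/e)^r$ bounds the logarithm by $\ln y-(\frac12-o(1))r\ln\ln x$. Summing gives $Q\le x^{\gamma^2+o(1)}$.

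Each $Q$ arises from at most $x^\epsilon\prod_{q\mid Q}(q^\epsilon-1)^{-1}\ll_\epsilon x^\epsilon$ integers up to $x$, the product being over primes. Hence (7) is at most

$$x(1+\lg x)^2/y+x^{\gamma^2+o(1)}.$$

It follows that $\eta N\ge y^{1-o(1)}$. Letting $\gamma\uparrow1$ finishes the proof. ∎

The lower bound exceeds $\delta$ times every power of $\log(1/\delta)$. Tree schedules therefore cannot match the guarantee of [10], and no choice of radices gives a bound on $R^*$ that is linear in $p(1)$. For finite $d$, a linear bound does hold.

**Theorem 2.** *For mixed-radix prefix codes with unrestricted radices and each fixed $d\in[0,\infty)$, $\rho^d(\delta)=\Theta_d(\delta)$ as $\delta\to0$. Moreover,*

$$\rho^0(\delta)=(1+o(1))\,\delta,\qquad\rho^d(\delta)=\Big(\frac{2^d-1}{d\ln2}+o(1)\Big)\delta\quad(0<d\le1).$$

*Proof:* Put $\kappa=(2^d-1)/d$, with $\kappa=\ln2$ at $d=0$. Implied constants may depend on $d$.

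*Upper bound:* Define the *cost* of giving size $s$ to weight $w$ by

$$\phi_d(w,s)=\frac{w^\alpha s^{-d}-\alpha w+ds}{d},\qquad\phi_0(w,s)=w\ln\frac ws-w+s.$$

This is nonnegative, convex in $w$, and decreasing in $s$ for $s\le w$. Also $\phi_1(w,s)=(w-s)^2/s$, and Taylor's formula gives

$$\phi_d(w,s)=\phi_1(w,s)\int_0^1\alpha(1-z)\big(1+z(w/s-1)\big)^{d-1}dz.\tag{8}$$

If every leaf is used, then $R^d\ln2\le\sum_i\phi_d(p(i),1/P(i))$. It suffices to make this total at most $(\kappa+o(1))\delta$ for $d\le1$, and $O(\delta)$ for $d>1$. We fix a large integer $K$, let $\delta\to0$, and finally let $K\to\infty$.

*Step 1: Merging.* By (1), the difference

$$g(a',b')=\phi_d(a',s/2)+\phi_d(b',s/2)-\phi_d(f(a',b'),s)$$

does not depend on $s$. It is convex in $a'$ and vanishes at $a'=b'$. Taking $s=b'$ shows that $g(0,b')\le\kappa b'$. Hence $g(a',b')\le\kappa(b'-a')$ for $a'\le b'$.

Apply Lemma 1. The merges cost at most $\kappa a$ in total, and it remains to place the resulting items.

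*Step 2: Placing most items.* Set $a$ and $b$ aside. The other $\Theta(1/\delta)$ weights lie in $(\delta/2,\delta]$. In sorted order, some run of $\lceil\delta^{-5/8}\rceil$ of them consists of weights $x(1+O(\delta^{3/8}))$, where $x\in[b,\delta]$. Keep this run as a *reserve*.

Apply Lemma 3 to the rest with $\theta=0.69$. By (4) and (8), the resulting blocks cost $O(\delta K^{1-2\theta})$, and their total size exceeds their total weight by $O(\delta^\theta)$. Fewer than $K$ items are left over, besides $a$, $b$, and the reserve.

*Step 3: The lightest item.* If $a\ge x/2$, add $a$ and $b$ to the leftover items, and put $a_0=a$.

Otherwise put $a_0=b$, and make $a$ and $b$ the children of a node of size $x$. This costs $g(a,b)+\phi_d(f(a,b),x)$, which is $O(\delta)$ for every $d$. Since $f(a,b)>x$, replacing $x$ by $x'=\min(x,a+b)$ cannot lower this cost. We have $a\le x'/2\le b\le x'$, so convexity bounds it by

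$$(x'/2-a)+(2\kappa-1)(b-x'/2)=\kappa(b-a)-(1-\kappa)(a+b-x').$$

For $d\le1$ we have $\kappa\le1$. In either case, Steps 1 and 3 then cost at most $\kappa a_0$ together.

*Step 4: Grouping the leftover items.* Consider $m$ weights with sum $V$, whose largest and smallest have ratio $e^\ell\le2$. Put $U=(m\sum w_i^2)^{1/2}$. Kantorovich's inequality gives $V\le U\le V\cosh(\ell/2)$.

Choose the integer $k\ge1$ with $k(k-1)<(U/x)^2\le k(k+1)$, and make the weights the children of one node of size $kx$. Since $|U^2-k^2x^2|\le kx^2$ and $(U+kx)^2\ge4Ukx$, their $\phi_1$-cost is

$$2(U-V)+\frac{(U-kx)^2}{kx}\le0.255\,V\ell^2+\frac{x^2}{4V}.\tag{9}$$

List the leftover weights that are at most $x$ in increasing order. Append $K$ reserve items, treating their weights as exactly $x$ for now. Cut the list into groups greedily: a group with first weight $w$ and current sum $V$ accepts the next weight $w'$ exactly when $V|\ln(w'/w)|<x$.

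Let $\Lambda\le\ln2$ be the logarithmic range of the whole list. If a finished group has last weight $v$, then $(V-v)\ell<x$, so $V\ell^2\le x\ell+x\ell^2$. Every group but the last has $x^2/V\le x\ell'$, where $\ell'$ is the logarithmic distance from its first weight to the first weight of the next group. The last group either consists of copies of $x$ and costs nothing, or has $V\ge Kx$. Summing (9) bounds the $\phi_1$-cost by

$$x(0.505\Lambda+0.255\Lambda^2)+\frac x{4K}\le0.95\,x(1-e^{-\Lambda})+\frac x{4K}.$$

This inequality holds at $\Lambda=0$ and $\Lambda=\ln2$, and hence between them by convexity. Its right side is at most $0.95(x-a_0)+x/(4K)$.

Treat the leftover weights above $x$ in the same way, in decreasing order. A group with at least two items now has $v\le V-v$, so $V\ell^2\le2x\ell$. These groups cost at most $0.76\,x\ln(\delta/x)+x/(4K)$. The two lists thus have total $\phi_1$-cost at most

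$$0.95(\delta-a_0)+O(\delta/K).$$

We have $k\le m$ in the first list and $k\le2m$ in the second, so every ratio of weight to leaf size is at least $1/2$. Each ratio is also at most $2\sqrt2$. By (8), the $\phi_d$-cost is $O(\delta)$ for every $d$.

For $d\le1$, the integral in (8) is nonincreasing in $w/s$, and at $w/s=1/2$ it equals $2-2^{1-d}\kappa$. Since $\kappa\ge2^{d/2}\ln2$,

$$\kappa(1+1.9\cdot2^{-d})\ge2\sqrt{1.9}\,\ln2>1.9,$$

which says that $0.95(2-2^{1-d}\kappa)<\kappa$. So this step costs at most $\kappa(\delta-a_0)+O(\delta/K)$.

*Step 5: Completing the tree.* Steps 3 and 4 produced $O(K)$ nodes, each of size $kx$ for some integer $k=O(K)$. Choose a power of two $\sigma\in[K^4\delta,2K^4\delta)$. Put each node under its own root of size $\sigma$ and radix $\lceil\sigma/(kx)\rceil$, and give every other child of that root $k$ reserve items as children.

This changes the intended sizes by factors $1+O(K^{-3})$. The cost of each existing node changes by $O(K\delta\cdot K^{-3})$, and its new siblings cost $O(\sigma K^{-6})$. Only $O(K^5)$ reserve items have been used, so restoring their true weights costs $o(\delta)$. The added cost is thus $O(\delta/K)+o(\delta)$.

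Let $F$ be $1$ minus the total size of all blocks so far, and let $M=\Theta(\delta^{-5/8})$ be the number of unused reserve items. By Lemma 1 and Step 2, $F$ differs from the weight of these items by $O(\delta^\theta)$. Therefore

$$y:=F/M=x\big(1+O(\delta^{\theta-3/8})\big).$$

Every block size is a power of two no smaller than $K^\theta\delta/2$, so $F$ is a sum of distinct powers of two $F_j\ge K^\theta\delta/2$. Choose integers $m_j$ with sum $M$ and $|m_j-F_j/y|<1$. Put $m_j$ reserve items directly under a root of size $F_j$. The leaf sizes are $y(1+O(\delta/F_j))$, so these blocks cost

$$O\Big(F\delta^{2\theta-3/4}+\sum_j\delta^2/F_j\Big)=O\big(\delta^{1.005}+\delta K^{-\theta}\big).$$

The block sizes now sum to exactly $1$, so they form a code with every leaf used. Its total cost is $O(\delta)$ for every $d$. For $d\le1$ it is at most $\kappa\delta+O(\delta K^{1-2\theta})+o(\delta)$, as required.

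*Lower bound:* Let $0<d\le1$ and $c=2^d-1$. We claim that if a tree has $n$ marked leaves and at least one unmarked leaf, then

$$\sum_{\text{marked}}P^d\ge n^d(n+c).\tag{10}$$

This is trivial for $n=0$. Otherwise use induction on the height. Let the root have $m\ge2$ children, holding $n_1\le\dots\le n_m$ marked leaves. By the Kraft and Jensen inequalities, the sum within subtree $j$ is at least $n_j^\alpha$. By induction, a subtree with an unmarked leaf contributes at least $cn_1^d$ more. The left side of (10) is therefore at least

$$m^d\Big(\sum_jn_j^\alpha+cn_1^d\Big).\tag{11}$$

If $n_1=0$, the number $m'$ of nonzero $n_j$ is at most $\min(n,m-1)$. Then (11) is at least $n^\alpha(m/m')^d\ge n^\alpha(1+1/n)^d$. By concavity this is at least $n^\alpha(1+c/n)$.

If $n_1\ge1$, put $\nu=n/m$ and $z=\max(\nu,n_1+1)$, and define

$$B(u)=u^\alpha-\nu^\alpha-\alpha\nu^d(u-\nu),\qquad A=\tfrac12\alpha d\,z^{d-1}.$$

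The function $B$ is nonnegative and convex, with $B(u)\ge A(u-\nu)^2$ on $[n_1,z]$. Hence $B(u)\ge A(z-\nu)(u-\nu)$ for $u\ge z$. Each $n_j>\nu$ is at least $z$, and these values exceed $\nu$ by at least $\nu-n_1$ in total. Thus

$$\sum_jn_j^\alpha-m\nu^\alpha=\sum_jB(n_j)\ge A(\nu-n_1)(z-n_1).$$

Now $z\le2n_1(z-n_1)$ and $z-n_1\ge1$. Also $\alpha2^{d-2}\ge c$, because $(3-d)2^d$ increases to $4$ on $[0,1]$. The right side is therefore at least

$$cd\,n_1^{d-1}(\nu-n_1)\ge c(\nu^d-n_1^d).$$

Substitution in (11) proves (10). Letting $d\downarrow0$ also gives $\sum_{\text{marked}}\lg P\ge n\lg n+1$ for $n\ge1$.

Finally, take $n=\lceil1/\delta\rceil$ and

$$p=\big(\delta,\underbrace{y,\dots,y}_{n-1},\delta^2\big),\qquad y=\frac{1-\delta-\delta^2}{n-1}.$$

Then $y\le\delta$ and $ny=1-O(\delta^2)$. Mark the first $n$ symbols. For $0<d\le1$, every code has

$$2^{dR^d}\ge(ny)^\alpha(1+c/n)\ge1+c\delta-O(\delta^2).$$

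For $d=0$, the entropy is at most $\lg n+o(\delta)$, so $R^0\ge y(n\lg n+1)-\lg n-o(\delta)=\delta-o(\delta)$. For $d>1$, use $R^d\ge R^1$. ∎

With free radices, then, Gallager's bound holds asymptotically without its additive constant, and its coefficient $1$ on $p(1)$ is best possible. At $d=1$, the theorem shows that the worst weighted-average ratio of an optimal tree schedule is $1+(1+o(1))p(1)$. The two theorems together show that the comparison $R^d\le R^*$, used for binary codes in [3], loses an unbounded factor here for every finite $d$. The true order of $\rho^*$ and the leading constant for $d>1$ remain open.
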